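# Widest-Range James-Stein Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector $\theta\in\mathbb R^n$ is observed in white Gaussian noise of unit variance. On the ball $\|\theta\|^2\le nP$, the worst-case normalized risk of the James-Stein (JS) estimator tends to $D_0=P/(1+P)$. Cluster-seeking estimators were designed to do substantially better for a wide range of $\theta$. We determine how wide such a range can be, when it is measured by volume. For fixed $P>0$ and $0<D<D_0$, the largest fraction of the ball on which an estimator can have normalized risk at most $D$ is
$$\exp\Big\{\frac n2\log\frac D{D_0}-(1+o(1))\sqrt{g(1-g/2)\,n\log n}\Big\},\qquad g=D_0-D .$$

A single estimator, which does not depend on $P$ or $D$, attains both terms. It dominates the maximum-likelihood estimator, and its risk nowhere exceeds that of the positive-part JS-estimator by more than $O(\sqrt{n\log n})$. It shrinks towards the words of random codebooks and is not computationally efficient. We also show that an estimator attaining the first term must behave, on average over its range, like a JS-estimator with a noise-free attracting vector. Permutation-equivariant estimators, which include the usual cluster-seeking and empirical Bayes estimators, fall short by an exponential factor. We give a single-letter formula for their best exponent.

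**Index Terms:** Shrinkage estimators, superefficiency, random coding, second-order asymptotics, compound decisions.

## I. Introduction

Suppose that we observe
$$y=\theta+w,\qquad w\sim\mathcal N(0,I),$$
where $\theta\in\mathbb R^n$ is unknown and $n\ge3$. Any other known noise variance reduces to this case by scaling. An estimator $\hat\theta$ has risk $R(\theta,\hat\theta)=\mathbb E_\theta\|\hat\theta(y)-\theta\|^2$, which equals $n$ for the maximum-likelihood (ML) estimator $y$.

The positive-part JS-estimator [1] with attracting vector $c$ is
$$\hat\theta_c=c+\Big[1-\frac{n-2}{\|y-c\|^2}\Big]_+(y-c).\tag{1}$$
Its risk is small when $\theta$ is near $c$. Srinath and Venkataramanan [2] asked how a large risk reduction can be obtained over a wide range of $\theta$ without prior information. Their estimators build the attracting vector by clustering the entries of $y$. They also suggested that more general attractors might widen the range further.

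This paper finds the limit of that programme. Fix $P>0$ and let $\mathcal B=\{\theta:\|\theta\|^2\le nP\}$. The normalized minimax risk over $\mathcal B$ tends to $D_0=P/(1+P)$, and $\hat\theta_0$ attains this limit [3]. For a fixed target $0<D<D_0$, define
$$\mathcal A(\hat\theta)=\{\theta\in\mathcal B:R(\theta,\hat\theta)\le nD\},\qquad F(\hat\theta)=\frac{\operatorname{vol}\mathcal A(\hat\theta)}{\operatorname{vol}\mathcal B}.$$
We call $\mathcal A(\hat\theta)$ the *range* of the estimator.

For example, let $P=3$ and $D=1/2$. The range of $\hat\theta_0$ is essentially the ball $\|\theta\|^2\le n$, so $F(\hat\theta_0)=(1/3)^{n/2+o(n)}$. We show that the best possible value is $(2/3)^{n/2+o(n)}$. The ratio $2^{n/2}$ is, to exponential order, the number of messages that can be sent reliably over a Gaussian channel with signal power $2$ and noise power $2$.

For fixed $P$ and $D$, we prove the following.

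- We bound $\log F(\hat\theta)$ for every estimator, with a sharp linear term and a sharp term of order $\sqrt{n\log n}$.
- We show that the shrinkage form used in [2] is necessary, in an average sense, for attaining the linear term.
- We construct one estimator that dominates the ML-estimator, is asymptotically no worse than $\hat\theta_0$ at any $\theta$, and attains both terms for every $(P,D)$.
- We find the best exponent among permutation-equivariant estimators and show that it is strictly worse.

### A. Related work

The smallness of superefficiency sets is a classical theme, beginning with Le Cam [4] in fixed dimension. Rissanen [5], Merhav and Feder [6], and Barron and Hengartner [7] proved information-theoretic versions for logarithmic loss. For the Gaussian model in high dimension, Beran [8] and Yano and Komaki [9] studied the approximate admissibility of the JS-estimator, which limits uniform improvements. The question closest to ours is that of Kock and Preinerstorfer [10]. They show that a test can appreciably outperform the likelihood ratio test only on a set of vanishing relative volume. We know of no earlier determination of the exponent of $\sup_{\hat\theta}F(\hat\theta)$.

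Empirical Bayes estimators [11], [12] approach the risk of the best coordinatewise rule, and lower bounds on their regret are given in [13]. That rule is known to be nearly optimal among permutation-equivariant estimators, for instance when the entries of $\theta$ are bounded [14]. Lemma 4 below is a version of this fact for the ball.

Several of our tools are standard. The linear term of the upper bound comes from the maximum-entropy bound on estimation error [15, Ch. 8]. Our estimator belongs to George's multiple shrinkage family [16], whose minimaxity follows from Stein's superharmonicity argument [17]; see [18] for recent work on this family. The placement of its attractors follows superposition coding [19], whose mean-squared error properties were studied in [20]. The second-order analysis is in the spirit of channel dispersion [21]. The main new steps are the structure theorem, the second-order converse derived from it, and the proof that George's weights lose nothing in either term.

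Section II gives the upper bound, Section III the construction, and Section IV the results on equivariant estimators. The theorems are proved in Section V, with three lemmas deferred to the Appendix. Section VI lists some open questions.

### B. Notation

Logarithms are natural. We write $h$ for differential entropy, $\mathrm{KL}$ for relative entropy, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\nabla^2$ for the Laplacian. Throughout,
$$g=D_0-D,\qquad V=g\Big(1-\frac g2\Big),\qquad S=\frac D{1-D}.$$
Thus $0<S<P$ and $g=\frac1{1+S}-\frac1{1+P}$. Limits are as $n\to\infty$, and implied constants may depend on $P$ and $D$ unless called absolute. By Stirling's formula,
$$\frac{(2\pi eP)^{n/2}}{2\sqrt n}\le\operatorname{vol}\mathcal B\le(2\pi eP)^{n/2}.\tag{2}$$

## II. An upper bound on the range of any estimator

For an estimator whose range $\mathcal A$ has positive volume, define the *deficit*
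$$\Delta=\frac n2\log\big(2\pi eD(1+P)\big)-\log\operatorname{vol}\mathcal A .$$
By (2),
$$\log F(\hat\theta)=\frac n2\log\frac D{D_0}-\Delta+O(\log n).\tag{3}$$
For $\theta\in\mathcal A$, also define the deterministic vector
$$\nu(\theta)=\frac{\mathbb E_\theta\hat\theta(y)-D\theta}{1-D}.$$

**Theorem 1.** *Let $\hat\theta$ be any estimator with $F(\hat\theta)>0$, and draw $\theta$ uniformly from its range.*

1. *We have $\Delta\ge0$, and hence $F(\hat\theta)\le2\sqrt n\,(D/D_0)^{n/2}$.*
2. *The estimator satisfies*
$$\mathbb E\big\|\hat\theta(y)-\nu(\theta)-D\,(y-\nu(\theta))\big\|^2\le8\Delta .\tag{4}$$
3. *For a sequence of estimators with $\Delta=o(n)$, we have $1-n/\|y-\nu(\theta)\|^2\to D$ in probability.*

The proof is in Section V-B.

*Remark 1.* By parts 2 and 3, an estimator with $\Delta=o(n)$ is, with probability tending to one, within $o(\sqrt n)$ of the JS-estimator attracted to $\nu(\theta)$. Since $\nu(\theta)$ does not depend on $w$, the estimator in effect decodes this vector from $y$.

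Reliable decoding requires a margin below capacity, and this produces a second term.

**Theorem 2.** *For fixed $P>0$ and $0<D<D_0$,*
$$\sup_{\hat\theta}\log F(\hat\theta)\le\frac n2\log\frac D{D_0}-(1-o(1))\sqrt{Vn\log n}.$$

The proof is in Section V-C.

## III. A multiple-attractor James-Stein estimator

Define the kernel
$$k(x)=\begin{cases}\|x\|^{2-n},&\|x\|^2\ge n-2,\\ (n-2)^{(2-n)/2}\,e^{(n-2-\|x\|^2)/2},&\|x\|^2<n-2.\end{cases}$$
Then $\hat\theta_c=y+\nabla\log k(y-c)$. The kernel is radially decreasing, has a Lipschitz gradient, and satisfies $\nabla^2k\le0$ almost everywhere. It is therefore superharmonic.

For integers $1\le j,r\le n^2$, let $\mathcal C_{j,r}$ be a codebook of $2^r$ points on the sphere $\|c\|^2=j$. The codebooks are disjoint, with union $\mathcal C$. Give each $c\in\mathcal C_{j,r}$ the weight $\pi_c=n^{-20}2^{-r}$, and give the origin the weight $\pi_0=1$. Note that $\sum_{c\in\mathcal C}\pi_c=n^{-16}$. Set
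$$X_c(y)=\frac{\pi_c\,k(y-c)}{k(y)},\qquad\lambda_c(y)=\frac{X_c(y)}{1+\sum_{c'\in\mathcal C}X_{c'}(y)} .$$
Our estimator is the convex combination
$$\hat\theta_W=\sum_{c\in\mathcal C\cup\{0\}}\lambda_c(y)\,\hat\theta_c(y).\tag{5}$$

To specify the codebooks, we attach cells to each $c\in\mathcal C$. For integers $1\le s\le n^2$, let
$$T_s(c)=\big\{c+v:\ s-\sqrt n\le\|v\|^2\le s,\ \ -\sqrt n\le\langle c,v\rangle\le0\big\}.$$
Let $T_s^*(c)$ consist of those $\theta\in T_s(c)$ for which $\mathbb E_\theta\sum_{c'\in\mathcal C\setminus\{c\}}X_{c'}(y)\le1$.

**Lemma 1.** *For all large $n$, there are codebooks with both of the following properties.*

1. *For every $\theta$ with $\|\theta\|\le n$, there is a set $\mathcal C_\theta\subset\mathcal C$ of at most $n^2$ points such that $\mathbb E_\theta\sum_{c\in\mathcal C\setminus\mathcal C_\theta}\lambda_c(y)\le2n^{-2}$.*
2. *For all $1\le j,r,s\le n^2$,*
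$$\sum_{c\in\mathcal C_{j,r}}\operatorname{vol}T_s^*(c)\ge\frac12\sum_{c\in\mathcal C_{j,r}}\operatorname{vol}T_s(c).$$

Appendix A shows that random codebooks work with high probability. We fix one such choice for each large $n$.

**Theorem 3.** *The estimator (5) has the following properties for all large $n$.*

1. *$R(\theta,\hat\theta_W)<n$ for every $\theta\in\mathbb R^n$.*
2. *$R(\theta,\hat\theta_W)\le R(\theta,\hat\theta_0)+C\sqrt{n\log n}$ for every $\theta\in\mathbb R^n$, where $C$ is absolute.*
3. *For every fixed $P>0$ and $0<D<D_0$,*
$$\log F(\hat\theta_W)\ge\frac n2\log\frac D{D_0}-(1+o(1))\sqrt{Vn\log n}.$$

The proof is in Section V-D. Together with Theorem 2, it gives the main result.

**Corollary 1.** *For fixed $P>0$ and $0<D<D_0$,*
$$\sup_{\hat\theta}\log F(\hat\theta)=\frac n2\log\frac D{D_0}-(1+o(1))\sqrt{Vn\log n}.$$
*The same expansion holds if the supremum is restricted to estimators that dominate the ML-estimator.*

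*Remark 2.* The JS-estimator has $F(\hat\theta_0)=(S/P)^{n/2+o(n)}$. The best improvement in the exponent is therefore $\frac12\log\frac{1+P}{1+S}$, the capacity of a Gaussian channel with signal power $P-S$ and noise power $1+S$. The constant $V$ depends only on the risk saving $g$. As $D\to0$, it tends to the Gaussian channel dispersion $\frac{P(P+2)}{2(1+P)^2}$ of [21].

## IV. Cluster-based and other equivariant estimators

An estimator is *permutation-equivariant* if permuting the entries of $y$ permutes those of $\hat\theta(y)$ in the same way. This holds for Lindley's estimator, for the two-cluster estimator of [2], and for the $L$-cluster and hybrid estimators built from the recursive partition in [2].

For a distribution $G$ on $\mathbb R$, let $\operatorname{mmse}(G)$ be the Bayes risk of the scalar problem with prior $G$ and standard normal noise. Let $\mathcal G$ be the set of distributions with second moment at most $P$, and define
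$$H(P,D)=\max\{h(G):G\in\mathcal G,\ \operatorname{mmse}(G)\le D\}.$$

**Theorem 4.** *For fixed $P>0$ and $0<D<D_0$, this maximum is attained, and*
$$\lim_{n\to\infty}\frac1n\sup_{\hat\theta\ \mathrm{equivariant}}\log F(\hat\theta)=H(P,D)-\frac12\log(2\pi eP)<\frac12\log\frac D{D_0}.$$

The proof is in Section V-E. Thus no equivariant method of choosing the clusters, or their number, reaches the optimal exponent. With a fixed number of clusters, the shortfall is unbounded as $P$ grows.

**Theorem 5.** *Fix $L$, $P>0$ and $0<D<D_0$. Suppose that*
$$\hat\theta=\hat\nu+\Big[1-\frac{\beta}{\|y-\hat\nu\|^2}\Big]_+(y-\hat\nu),$$
*where $\beta=\beta(y)\in[0,n]$ and $\hat\nu=\hat\nu(y)$ has at most $L$ distinct entries. Then*
$$\limsup_{n\to\infty}\frac1n\log F(\hat\theta)\le\log\frac{4L}{(1-\sqrt D)\sqrt P}.$$

The proof is in Section V-F. As $P\to\infty$, the optimal exponent tends to $\frac12\log D$. Hence $L$ must grow at least like $\sqrt P$ for such an estimator to stay within a bounded distance of it.

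## V. Proofs

### A. Mathematical preliminaries

We use the following standard facts.

**Fact 1.** *If a law $\mu$ on $\mathbb R^n$ has mean $\bar\mu$, then $\mathrm{KL}(\mu\,\|\,\mathcal N(a,\tau I))\ge\|\bar\mu-a\|^2/(2\tau)$. For any laws $\mathbb P,\mathbb Q$ and event $\mathcal E$,*
$$\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2 .$$

The first inequality is the variational formula for relative entropy applied to linear functions. The second follows from data processing.

**Fact 2** (Gaussian Poincaré inequality [22, Thm. 3.20]). *For continuously differentiable $f$, $\operatorname{Var}f(w)\le\mathbb E\|\nabla f(w)\|^2$.*

**Fact 3** ([3, Ch. 2]). *$R(\theta,\hat\theta_c)\le2+\dfrac{n\|\theta-c\|^2}{n+\|\theta-c\|^2}$.*

**Fact 4.** *For $a\in\mathbb R^n$, let*
$$Z_a=\langle a,w\rangle-\frac g2\big(\|w\|^2-n\big).$$
*Uniformly in $t\in\mathbb R$ and $\|a\|^2\le n$,*
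$$\mathbb P(Z_a\le-t)=\Phi\bigg(\frac{-t}{\sqrt{\|a\|^2+ng^2/2}}\bigg)+O(n^{-1/2}).$$

To see this, rotate $a$ so that its entries are equal and apply the Berry–Esseen theorem. If $\|a\|^2/n\to g-g^2$, then the variance of $Z_a$ is $(V+o(1))n$.

The next lemma splits the deficit into four nonnegative terms.

**Lemma 2.** *Let $\theta$ be random and independent of $w$, with finite differential entropy. Suppose that $\mathbb E\|\theta\|^2\le nP$ and $\mathbb E\|\hat\theta(y)-\theta\|^2\le nD$. Let $p$ be the density of $y$, let $q$ be that of $\mathcal N(0,(1+P)I)$, and set*
$$K_1=\mathrm{KL}(p\|q),\qquad K_2=\mathbb E\,\mathrm{KL}\big(\mathbb P_{\theta|y}\,\|\,\mathcal N(\hat\theta(y),DI)\big).$$
*Then*
$$\frac n2\log\big(2\pi eD(1+P)\big)-h(\theta)=K_1+K_2+\frac{nP-\mathbb E\|\theta\|^2}{2(1+P)}+\frac{nD-\mathbb E\|\hat\theta-\theta\|^2}{2D}.\tag{6}$$

*Proof.* Let $\mathbb P$ be the law of $(\theta,y)$. Let $\mathbb Q$ be the law under which $y\sim q$ and $\theta\,|\,y\sim\mathcal N(\hat\theta(y),DI)$. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb Q)=K_1+K_2$. Direct computation gives
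$$\begin{aligned}\mathrm{KL}(\mathbb P\|\mathbb Q)={}&-h(\theta)-\frac n2\log(2\pi e)+\frac n2\log(2\pi(1+P))+\frac{n+\mathbb E\|\theta\|^2}{2(1+P)}\\&+\frac n2\log(2\pi D)+\frac{\mathbb E\|\hat\theta-\theta\|^2}{2D}.\end{aligned}$$
Rearranging yields (6). ∎

### B. Proof of Theorem 1

For $\theta$ uniform on $\mathcal A$, Lemma 2 applies and the left side of (6) is $\Delta$. Hence $\Delta\ge0$, and part 1 follows from (2). Each term on the right of (6) is at most $\Delta$.

For part 2, introduce a second observation $y'=\theta+w'$ with independent standard noise, under both $\mathbb P$ and $\mathbb Q$. Under $\mathbb Q$,
$$\theta\,|\,y,y'\sim\mathcal N\Big(\frac{\hat\theta(y)+Dy'}{1+D},\ \frac D{1+D}I\Big).$$
The channel from $\theta$ to $y'$ is the same under both laws, so the chain rule gives
$$\mathbb E\,\mathrm{KL}(\mathbb P_{\theta|y,y'}\|\mathbb Q_{\theta|y,y'})\le K_2\le\Delta .$$
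By Fact 1,
$$\mathbb E\Big\|\mathbb E[\theta|y,y']-\frac{\hat\theta(y)+Dy'}{1+D}\Big\|^2\le\frac{2D\Delta}{1+D}.$$
The law $\mathbb P$ is symmetric in $y$ and $y'$, so the same bound holds with them interchanged. The triangle inequality now gives
$$\mathbb E\big\|(\hat\theta(y)-Dy)-(\hat\theta(y')-Dy')\big\|^2\le8D(1+D)\Delta\le16\Delta .$$
Given $\theta$, the two bracketed vectors are independent and identically distributed with mean $(1-D)\nu(\theta)$. The left side is therefore twice the left side of (4). This proves part 2.

For part 3, assume that $\Delta=o(n)$, and set
$$z=\theta-\hat\theta(y),\qquad u=\hat\theta(y)-D_0y .$$
Under $\mathbb Q$, the vector $z$ is $\mathcal N(0,DI)$ and independent of $u$. So for fixed $\epsilon>0$, the events
$$\big\{\,|\|z\|^2/n-D|>\epsilon\,\big\},\qquad\big\{\,|\langle z,u\rangle|>\epsilon\sqrt n\,\|u\|\,\big\}$$
have exponentially small $\mathbb Q$-probability. By Fact 1, their $\mathbb P$-probabilities tend to zero.

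Since $\|\theta\|^2\le nP$, the third term of (6) and Markov's inequality give $\|\theta\|^2/n\to P$ in probability. As $z+u=(1-D_0)\theta-D_0w$, it follows that
$$\|z+u\|^2/n\to(1-D_0)^2P+D_0^2=D_0 .$$
In particular, $\|u\|/\sqrt n$ is bounded in probability, and so $\langle z,u\rangle/n\to0$. We conclude that
$$\|z\|^2/n\to D,\qquad\|u\|^2/n\to g\qquad\text{in probability}.\tag{7}$$

Write $\nu=\nu(\theta)$, and let $e_1$ be the vector inside the norm in (4). Then $\|e_1\|^2/n\to0$ in probability, and
$$-z=(1-D)(\nu-\theta)+Dw+e_1,\qquad u=a(\theta)-gw+e_1,\tag{8}$$
where $a(\theta)=(1-D)\nu-g\theta$. For a vector $x$ independent of $w$, the product $\langle x,w\rangle$ is $\|x\|$ times a standard normal variable. The cross terms with $w$ in (8) are therefore negligible, and (7) gives
$$\|\nu-\theta\|^2/n\to S,\qquad\|a(\theta)\|^2/n\to g-g^2\qquad\text{in probability}.\tag{9}$$
Hence $\|y-\nu\|^2/n\to1+S=1/(1-D)$, which is part 3. ∎

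### C. Proof of Theorem 2

By (3), it suffices to take any sequence of estimators with $\Delta\le\sqrt{Vn\log n}$, possibly along a subsequence of dimensions, and show that $\Delta\ge(1-o(1))\sqrt{Vn\log n}$. We keep the notation of Section V-B.

Let $\ell=\log(p/q)$, so that $\mathbb E\ell(y)=K_1\le\Delta$. For $x\ge0$,
$$\mathbb P(\ell(y)\le-x)=\int_{\{p\le e^{-x}q\}}p\ \le e^{-x}.\tag{10}$$
We will show that $\ell(y)$ has Gaussian fluctuations of variance about $nV$. These are compatible with (10) only if its mean is large.

Differentiating $p$ gives $\nabla\log p(y)=\mathbb E[\theta|y]-y$. With $e_2=\mathbb E[\theta|y]-\hat\theta(y)$, equation (8) then gives
$$\nabla\ell(y)=\mathbb E[\theta|y]-D_0y=a(\theta)-gw+e_1+e_2 .$$
We have $\mathbb E\|e_1\|^2\le8\Delta$ by (4), and $\mathbb E\|e_2\|^2\le2DK_2\le2\Delta$ by Fact 1.

Let $\bar\ell(\theta)=\mathbb E_\theta\ell(y)$, and define $\xi$ by
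$$\ell(\theta+w)=\bar\ell(\theta)+Z_{a(\theta)}+\xi(\theta,w).\tag{11}$$
For fixed $\theta$, the function $\xi$ has mean zero, and its gradient in $w$ is $e_1+e_2$. Applying Fact 2 conditionally on $\theta$ gives $\mathbb E\xi^2\le20\Delta$. Therefore
$$\mathbb P(\xi\ge\sqrt n)\le20\Delta/n\le n^{-1/2+o(1)}.\tag{12}$$

Fix $\eta\in(0,1)$ and let $t=(1-\eta)\sqrt{Vn\log n}$. By (9), there are $\epsilon_n\to0$ such that
$$\big|\|a(\theta)\|^2/n-(g-g^2)\big|\le\epsilon_n\tag{13}$$
with probability tending to one. Let $\mathcal E$ be the set of $\theta\in\mathcal A$ that satisfy (13) and have $\bar\ell(\theta)\le t-\sqrt n-\log n$. By Fact 4, uniformly over $\theta\in\mathcal E$,
$$\mathbb P_\theta(Z_{a(\theta)}\le-t)\ge n^{-(1-\eta)^2/2-o(1)}.$$
Here the error term $O(n^{-1/2})$ is negligible because $(1-\eta)^2<1$.

If $\theta\in\mathcal E$ and $Z_{a(\theta)}\le-t$, then (11) forces either $\ell(y)\le-\log n$ or $\xi\ge\sqrt n$. Thus (10) and (12) give
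$$\mathbb P(\theta\in\mathcal E)\,n^{-(1-\eta)^2/2-o(1)}\le n^{-1}+n^{-1/2+o(1)},$$
and so $\mathbb P(\theta\in\mathcal E)\to0$.

It follows that $\bar\ell(\theta)>t-\sqrt n-\log n$ with probability tending to one. By Jensen's inequality and (10), the negative part of $\bar\ell(\theta)$ has expectation at most $1$. Hence
$$\Delta\ge\mathbb E\bar\ell(\theta)\ge(1-\eta-o(1))\sqrt{Vn\log n}.$$
Since $\eta$ is arbitrary, the theorem follows. ∎

### D. Proof of Theorem 3

Let $m(y)=\sum_{c\in\mathcal C\cup\{0\}}\pi_ck(y-c)$. Then $\hat\theta_W=y+\nabla\log m(y)$, and Stein's formula [17] gives
$$R(\theta,\hat\theta_W)=n+\mathbb E_\theta\Big[\frac{2\nabla^2m}{m}-\|\nabla\log m\|^2\Big]<n .$$
This proves part 1, by the argument of [16].

For the other parts, write $\mathcal L_c=\|\hat\theta_c-\theta\|^2$. Since $\|\hat\theta_c-y\|\le\sqrt n$, every $\mathcal L_c$ is at most $U=(\|w\|+\sqrt n)^2$. By convexity,
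$$\|\hat\theta_W-\theta\|^2\le\sum_{c\in\mathcal C\cup\{0\}}\lambda_c\mathcal L_c.\tag{14}$$
For any random variable $Y\in[0,1]$, splitting on the event $\|w\|\le2\sqrt n$ gives
$$\mathbb E_\theta[UY]\le9n\,\mathbb E_\theta Y+o(1),\tag{15}$$
where the $o(1)$ term depends only on $n$.

We use the following lemma, proved in Appendix B.

**Lemma 3.** *Let $\alpha_c=\min\{1,(n-2)/\|y-c\|^2\}$. There is an absolute constant $C_1$ such that, for large $n$ and any fixed $\theta$ and $c$,*
$$\mathbb P_\theta\Big(|\mathcal L_c-n(1-\alpha_c)|>C_1\sqrt{n\log n}\Big)\le n^{-4}.$$

*Proof of part 2.* Let $\|\theta\|\le n$, and take $\mathcal C_\theta$ from Lemma 1. Outside an event of probability at most $2n^{-2}$, the approximation in Lemma 3 holds for all $c\in\mathcal C_\theta\cup\{0\}$. When it does, we divide the codewords in (14) into three groups.

- If $c\in\mathcal C_\theta$ and $\|y-c\|\le\|y\|$, then $\alpha_c\ge\alpha_0$. Hence $\mathcal L_c\le\mathcal L_0+2C_1\sqrt{n\log n}$.
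- If $c\in\mathcal C_\theta$ and $\|y-c\|>\|y\|$, then $\lambda_c\le\pi_c$. These codewords have total weight at most $n^{-16}$.
- The codewords outside $\mathcal C_\theta$ have expected total weight at most $2n^{-2}$.

By (15), the exceptional event and the last two groups contribute $o(1)$ to the risk. This proves the claim for $\|\theta\|\le n$.

Now let $\|\theta\|>n$. We have $\|\hat\theta_0-y\|\le\min\{\sqrt n,n/\|y\|\}$, and $\|y\|\ge n/2$ except with exponentially small probability. Hence $\mathbb E_\theta\|\hat\theta_0-y\|^2=O(1)$, and $R(\theta,\hat\theta_0)\ge n-O(\sqrt n)$. Part 1 completes the argument.

*Proof of part 3.* Fix $P$, $D$ and $\eta>0$. Let $b_n=\sqrt n\,(\log n)^{1/4}$, and choose
$$j=\lfloor n(P-S)\rfloor,\qquad s=\lfloor nS-b_n\rfloor,$$
$$r=\Big\lfloor\frac1{\log2}\Big(\frac n2\log\frac{1+P}{1+S}-(1+\eta)\sqrt{Vn\log n}\Big)\Big\rfloor .$$
These integers lie in $[1,n^2]$ for large $n$. All estimates below are uniform over $c\in\mathcal C_{j,r}$ and $\theta=c+v\in T_s(c)$. For such points,
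$$nP-O(b_n)\le\|\theta\|^2\le nP,\qquad\|v\|^2=nS+O(b_n).$$

We first show that $X_c$ is large with high probability. With probability $1-O(1/n)$,
$$\|y\|^2=n(1+P)+O(\sqrt{n\log n}),\qquad\|y-c\|^2=n(1+S)+O(\sqrt{n\log n}).$$
Both quantities then exceed $n$, and a Taylor expansion gives
$$\begin{aligned}\log\frac{k(y-c)}{k(y)}&=\frac{n-2}2\log\frac{\|y\|^2}{\|y-c\|^2}\\&=\frac n2\log\frac{1+P}{1+S}+\frac{\|y\|^2}{2(1+P)}-\frac{\|y-c\|^2}{2(1+S)}+O(\log n)\\&=\frac n2\log\frac{1+P}{1+S}+Z_a+O(b_n),\end{aligned}$$
where
$$a=\frac\theta{1+P}-\frac v{1+S}=\frac c{1+P}-gv .$$
Consequently $\log X_c=(1+\eta)\sqrt{Vn\log n}+Z_a+O(b_n)$ on this event. Moreover,
$$\frac{\|a\|^2}n\to\frac{P-S}{(1+P)^2}+g^2S=g-g^2 .$$
Fact 4 therefore gives, for large $n$,
$$\mathbb P_\theta(X_c<n)\le\Phi(-\sqrt{\log n})+O(n^{-1/2})=O(n^{-1/2}).\tag{16}$$

Next we bound the risk at $\theta\in T_s^*(c)$. Since
$$1-\lambda_c\le\frac{1+\sum_{c'\in\mathcal C\setminus\{c\}}X_{c'}}{X_c},$$
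we have $\mathbb E_\theta(1-\lambda_c)\le\mathbb P_\theta(X_c<n)+2/n=O(n^{-1/2})$. By (14), (15) and Fact 3,
$$R(\theta,\hat\theta_W)\le\frac{ns}{n+s}+O(\sqrt n)\le nD-\frac{b_n}{(1+S)^2}+O(\sqrt n).$$
The second step uses the tangent to the concave function $x\mapsto nx/(n+x)$ at $nS$. As $b_n/\sqrt n\to\infty$, we obtain $T_s^*(c)\subset\mathcal A(\hat\theta_W)$ for large $n$.

The sets $T_s^*(c)$, $c\in\mathcal C_{j,r}$, are disjoint. Indeed, if $\theta\in T_s(c')$ for another word $c'$ of this codebook, then (16) gives $\mathbb E_\theta X_{c'}\ge n/2>1$, so $\theta\notin T_s^*(c)$.

It remains to estimate the volume of a cell. Let $v\sim\mathcal N(0,(s/n)I)$. The pair $(\|v\|^2-s,\langle c,v\rangle)/\sqrt n$ converges to a pair of independent nondegenerate normal variables. Hence $\mathbb P(c+v\in T_s(c))$ is bounded away from zero. On this event, the density of $v$ is at most $(2\pi es/n)^{-n/2}e^{O(\sqrt n)}$. It follows that
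$$\log\operatorname{vol}T_s(c)\ge\frac n2\log(2\pi eS)-O(b_n).$$
Using part 2 of Lemma 1 and $S/(1+S)=D$, we get
$$\begin{aligned}\log\operatorname{vol}\mathcal A(\hat\theta_W)&\ge r\log2+\frac n2\log(2\pi eS)-O(b_n)\\&=\frac n2\log\big(2\pi eD(1+P)\big)-(1+\eta+o(1))\sqrt{Vn\log n}.\end{aligned}$$
The estimator does not depend on $\eta$, so part 3 follows from (2). ∎

### E. Proof of Theorem 4

We begin with two continuity properties. The set $\mathcal G$ is weakly compact. If $p=G*\phi$, then
$$\operatorname{mmse}(G)=1-\int\frac{(p')^2}p,\qquad\frac{p'(y)^2}{p(y)}\le\int(y-x)^2\phi(y-x)\,G(dx).$$
Under weak convergence of $G$, both sides of the inequality converge pointwise, and the right side always integrates to $1$. By the generalized dominated convergence theorem, $\operatorname{mmse}$ is weakly continuous.

Next, if $\Lambda$ is the standard Laplace law, then
$$h(G)=\log2+\int|x|\,dG-\mathrm{KL}(G\|\Lambda).$$
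The integral is weakly continuous on $\mathcal G$, so $h$ is upper semicontinuous there. The maximum defining $H(P,D)$ is therefore attained, say at $G^*$. It is finite because $\mathcal N(0,S)$ is feasible.

*Strict inequality.* Lemma 2 also holds in dimension one. Applied to $G^*$ and its Bayes rule, it gives
$$\frac12\log\big(2\pi eD(1+P)\big)-h(G^*)\ge\mathrm{KL}\big(G^**\phi\,\|\,\mathcal N(0,1+P)\big).$$
By comparing characteristic functions, the right side vanishes only if $G^*=\mathcal N(0,P)$. That law is infeasible, since its Bayes risk is $D_0>D$.

*Upper bound on the limit.* We use the following lemma, proved in Appendix C. Let $G_\theta$ be the empirical distribution of the entries of $\theta$.

**Lemma 4.** *Uniformly over $\theta\in\mathcal B$ and permutation-equivariant $\hat\theta$,*
$$R(\theta,\hat\theta)/n\ge\operatorname{mmse}(G_\theta)-o(1).$$

Fix $\eta>0$. Cover $\mathcal G$ by finitely many closed balls of $\mathcal G$ in the bounded-Lipschitz metric, on each of which $\operatorname{mmse}$ varies by at most $\eta$. Partition $\mathcal A(\hat\theta)$ according to the first ball containing $G_\theta$.

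Let $\theta$ be uniform on a piece $\mathcal A'$ of positive volume, and let $\bar G=\mathbb E\,G_\theta$. By convexity, $\bar G$ lies in the corresponding ball. Lemma 4 then gives $\operatorname{mmse}(\bar G)\le D+2\eta$ for large $n$. By subadditivity and concavity of entropy,
$$\log\operatorname{vol}\mathcal A'\le\sum_{i=1}^nh(\theta_i)\le nh(\bar G)\le nH(P,D+2\eta).$$
The number of pieces does not depend on $n$. Compactness and upper semicontinuity give $H(P,D+2\eta)\to H(P,D)$ as $\eta\to0$. Together with (2), this proves the upper bound.

*Lower bound on the limit.* We first make both constraints strict. Since $G^*$ has a density, there is a bounded function $f$, not $G^*$-almost everywhere zero, with $\int f\,dG^*=\int x^2f\,dG^*=0$. For small $\tau>0$, let $dG_\pm=(1\pm\tau f)\,dG^*$.

The Bayes rule $y+p'(y)/p(y)$ determines the marginal density, and hence the prior. So the Bayes rule of $G^*$ is not the Bayes rule of $G_\pm$, and
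$$\tfrac12\operatorname{mmse}(G_+)+\tfrac12\operatorname{mmse}(G_-)<\operatorname{mmse}(G^*)\le D .$$
Also $h(G_\pm)\to h(G^*)$ as $\tau\to0$. Choose the sign with smaller Bayes risk, and then scale the law by a factor slightly below $1$. For any $\eta>0$, this produces a law $G$ with
$$\int x^2\,dG<P,\qquad\operatorname{mmse}(G)<D,\qquad h(G)>H(P,D)-\eta .$$

Let $\hat\theta$ apply the Bayes rule of $G$ to each coordinate, and draw the $\theta_i$ independently from $G$. By the law of large numbers, with probability tending to one, $\theta$ lies in $\mathcal A(\hat\theta)$ and the product density at $\theta$ is at most $e^{-n(h(G)-\eta)}$. Hence $\operatorname{vol}\mathcal A(\hat\theta)\ge\frac12e^{n(H(P,D)-2\eta)}$ for large $n$. ∎

### F. Proof of Theorem 5

The vectors with at most $L$ distinct entries form a union of at most $L^n$ subspaces, each of dimension at most $L$. Let $K=4/(1-\sqrt D)$, and suppose that $\theta$ is at distance more than $K\sqrt n$ from this union.

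We always have $\|\hat\theta-y\|\le\min\{\sqrt n,\ n/\|y-\hat\nu\|\}$. If $\|w\|\le2\sqrt n$, then $\|y-\hat\nu\|\ge K\sqrt n/2$, and so $\|\hat\theta-y\|\le(1-\sqrt D)\sqrt n/2$. The triangle inequality in $L^2$ gives
$$\sqrt{R(\theta,\hat\theta)/n}\ge1-\frac{1-\sqrt D}2-o(1)>\sqrt D$$
for large $n$.

Thus $\mathcal A(\hat\theta)$ lies within distance $K\sqrt n$ of the union. For each subspace, the part of $\mathcal B$ within this distance has volume at most $(2\pi eK^2)^{n/2}e^{o(n)}$. The result follows from (2). ∎

## VI. Concluding remarks

We have found, to second order, the largest portion of a ball on which the asymptotic minimax risk can be reduced by a fixed fraction. Requiring domination of the ML-estimator changes neither term. Requiring permutation equivariance changes the first.

Volume treats all points of the ball alike. When $\theta$ is expected to be clustered, the estimators of [2] remain a natural choice, and we do not claim that $\hat\theta_W$ improves on them at such points.

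The estimator $\hat\theta_W$ has far too many attractors to be evaluated in practice. It is open whether structured codes can give the same range in polynomial time while preserving exact domination of the ML-estimator. It would also be of interest to identify the distributions that attain $H(P,D)$.

## Appendix

### A. Proof of Lemma 1

Draw all codewords independently and uniformly from their spheres. They are distinct almost surely. Since $k$ is superharmonic, its average over a sphere centred at $y$ is at most $k(y)$. Writing $\mathbb E_{\mathcal C}$ for the average over codebooks, we thus have
$$\mathbb E_{\mathcal C}X_c(y)\le\pi_c\qquad\text{for every }y.\tag{17}$$

For the first property, fix $\theta$, and let
$$\kappa_c=\mathbb E_\theta X_c(y),\qquad W=\sum_{c\in\mathcal C}\min\{1,n^{10}\kappa_c\}.$$
The summands of $W$ are independent and lie in $[0,1]$, and (17) gives $\mathbb E_{\mathcal C}W\le n^{-6}$. Hence $\mathbb E_{\mathcal C}e^W\le\exp((e-1)n^{-6})\le2$, and $W\le n^2$ except with probability $2e^{-n^2}$.

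When $W\le n^2$, the set $\mathcal C_\theta=\{c:\kappa_c\ge n^{-10}\}$ has at most $n^2$ elements, and
$$\mathbb E_\theta\sum_{c\in\mathcal C\setminus\mathcal C_\theta}\lambda_c\le\sum_{c\in\mathcal C\setminus\mathcal C_\theta}\kappa_c\le n^{-8}.$$
The ball of radius $n$ has an $n^{-2}$-net with at most $(3n^3)^n$ points. With probability tending to one, $W\le n^2$ at every net point. For any other $\theta$, use the set attached to the nearest net point. The two laws of $y$ differ by at most $n^{-2}$ in total variation, and the sum of weights is at most $1$. This proves the first property.

For the second, fix $j,r,s$. The cells $T_s(c)$, $c\in\mathcal C_{j,r}$, all have the same volume. Choose $c$ uniformly from $\mathcal C_{j,r}$ and $\theta$ uniformly from $T_s(c)$. The other codewords are independent of $(c,\theta)$. By (17) and Markov's inequality, the probability that $\theta\notin T_s^*(c)$ is at most $n^{-16}$.

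A second use of Markov's inequality shows that the property fails for this triple with probability at most $2n^{-16}$. There are $n^6$ triples, so both properties hold with probability tending to one. ∎

### B. Proof of Lemma 3

Let $v=\theta-c$, $x=v+w$, $\alpha=\alpha_c$ and $d_n=\sqrt{n\log n}$. All constants below are absolute. By Gaussian and chi-squared tail bounds, with probability at least $1-n^{-4}$,
$$\|w\|^2=n+O(d_n),\qquad\langle v,w\rangle=O\big(\|v\|\sqrt{\log n}\big).$$
On this event, $\|x\|^2\ge\frac12\|v\|^2+n-O(d_n)$. So for large $n$, we have $\alpha\|v\|\le2\alpha\|x\|\le2\sqrt n$. It follows that
$$\alpha\langle w,x\rangle=\alpha n+O(d_n),\qquad\alpha\|x\|^2=\min\{\|x\|^2,n-2\}=n+O(d_n).$$
Therefore
$$\mathcal L_c=\|w-\alpha x\|^2=n-2\alpha n+\alpha n+O(d_n).\qquad∎$$

### C. Proof of Lemma 4

Let $G=G_\theta$, and let $\vartheta$ be a uniformly random permutation of $\theta$. For $t\in[1,2]$, let $I(t)$ and $M(t)$ be the mutual information and the Bayes risk for estimating $\vartheta$ from $\sqrt t\,\vartheta+w$. Let $I_G(t)$ and $M_G(t)$ be the corresponding scalar quantities for the prior $G$. By equivariance, $R(\theta,\hat\theta)\ge M(1)$.

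Let $f_t$ be the density of $\sqrt t\,\vartheta+w$, and let $p_t$ be the density of one of its coordinates. Then
$$nI_G(t)-I(t)=\mathrm{KL}(f_t\|p_t^{\otimes n})\ge0.\tag{18}$$

To bound this divergence, divide $\mathbb R$ into intervals of length $\delta=n^{-1/6}$. The entries of $\theta$ occupy at most $N=2\sqrt{nP}/\delta+2$ of them. Let $\vartheta'$ be an i.i.d. sample from $G$, conditioned to have the same interval counts as $\theta$. The conditioning event has probability at least $(n+1)^{-N}$ [15, Ch. 11]. Thus, if $f'_t$ is the density of $\sqrt t\,\vartheta'+w$, then $p_t^{\otimes n}\ge(n+1)^{-N}f'_t$.

The sequences of interval labels of $\vartheta$ and $\vartheta'$ have the same law. The two vectors can therefore be coupled so that $\|\vartheta-\vartheta'\|^2\le n\delta^2$. By convexity of relative entropy, $\mathrm{KL}(f_t\|f'_t)\le tn\delta^2/2$. Hence (18) is at most $N\log(n+1)+n\delta^2=o(n)$.

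We now use the identities $I'=M/2$ and $I_G'=M_G/2$ of [23], and the fact that $M$ and $M_G$ are nonincreasing. For fixed $\tau\in(0,1]$,
$$\frac\tau2M(1)\ge I(1+\tau)-I(1)\ge n\big[I_G(1+\tau)-I_G(1)\big]-o(n)\ge\frac{n\tau}2M_G(1+\tau)-o(n).$$
Finally, $tM_G(t)$ is the value of $\operatorname{mmse}$ at the law $G$ scaled by $\sqrt t$. By the continuity proved in Section V-E, $M_G(t)$ is uniformly continuous on the compact set $\mathcal G\times[1,2]$. Letting $n\to\infty$ and then $\tau\to0$ proves the lemma. ∎
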